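# A Sharp Threshold for Solving Periodic Obstacle Problems as Absolute Value Equations with Smoothing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdallah, Haddou and Migot approximate an absolute value equation with $N$ unknowns by concave programs, built from a smoothing function $\theta_r$ and a relaxation parameter $g$. Their analysis applies once $N(1-\theta_r(g))$ is small. We determine how far this requirement can be weakened for obstacle problems on a periodic $d$-dimensional grid of mesh $h$. We assume Lipschitz nondegenerate data, $r\le g\le c_0h^2$, and a tail condition satisfied by both of their smoothing functions.

If $N^{1-1/d}(1-\theta_r(g))$ is below a constant, every global minimizer gives the displacement with error $O(g)$, uniformly in $h$. If it exceeds a larger constant, there are data for which every global minimizer is at distance at least $1/2$ from the solution. This lower bound holds for $d\ge2$, on dyadic grids, when the upper bound on the variables is absent or at least $N$.

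**Keywords:** absolute value equation; smoothing function; concave minimization; obstacle problem; free boundary

**AMS Subject Classification:** 90C33; 90C26; 65K15; 35R35

## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$, the absolute value equation is

$$(AVE)\qquad Ax-|x|=b. \tag{1}$$

It is equivalent to the linear complementarity problem and is NP-hard; see [2] and the survey [3]. Mangasarian [4] proposed to solve it by concave minimization. Abdallah, Haddou and Migot [1] developed a smooth version of this approach, with functions of the type studied in [5]. We refer to the numbering of the first version of [1].

Let $\theta:[0,\infty)\to[0,1)$ be continuous, concave and non-decreasing, with $\theta(0)=0$ and $\theta(t)\to1$ as $t\to\infty$. Put $\theta_r(t)=\theta(t/r)$. The examples in [1] are $\theta^1(t)=t/(t+1)$ and $\theta^2(t)=1-e^{-t}$. With $x=x^+-x^-$ and $e$ the vector of ones, the method solves

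$$(P_r)\quad\begin{cases}\min\ J=\sum_i\big(\theta_r(x_i^+)+\theta_r(x_i^-)-1\big)\\ |A(x^+-x^-)-(x^++x^-)-b|\le g\,(|A|e+e)\\ x^++x^-\ge ge,\qquad 0\le x^\pm\le Me.\end{cases} \tag{2}$$

Here $M$ is any bound on the solutions of (1), and we allow $M=\infty$. We write $(P_r^0)$ for the same problem with the residual required to vanish. With $M=\infty$, this is the version suggested for implementation in [1, Remark 2]. A minimizer always means a global minimizer. One exists whenever the problem is feasible, because $J$ is concave and bounded below on a pointed polyhedron.

For a fixed equation with a nonempty bounded solution set, [1] gives convergence with error $O(g)$ as $g\to0$ and $r/g\to0$. To see where the dimension enters, write $J=\Phi-G$ with

$$\Phi=\sum_i\big(\theta_r(x_i^+)+\theta_r(x_i^-)-\theta_r(x_i^++x_i^-)\big),\qquad G=\sum_i\big(1-\theta_r(x_i^++x_i^-)\big). \tag{3}$$

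The terms of $\Phi$ are nonnegative and measure the violation of complementarity. The sum $G$ rewards small components. A minimizer can therefore pay for a few violations by making many other components small, which [1] calls compensation. The key inequality (24) of [1] controls this through the termwise bound

$$G\le N\tau,\qquad \tau:=1-\theta_r(g).$$

This is useful only when $N\tau$ is small.

We ask how far the factor $N$ can be reduced for the obstacle problem, whose one-dimensional case is a test problem in [1]. We work on periodic grids, under the assumptions (4), (7) and (8) below. The quantity that decides the outcome is

$$\Gamma:=N^{1-1/d}\,\tau .$$

Theorem 4.1 gives an error estimate with mesh-independent constants when $\Gamma\le c$. Theorem 5.2 shows that for $\Gamma\ge C$ there are data for which every minimizer has $cN/\log\Gamma$ components wrong by at least $1/2$. The second result assumes $d\ge2$, a dyadic grid and $M\ge N$. In that setting the worst-case threshold is thus determined up to a constant factor.

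This affects the choice of parameters. Take $\theta^1$ and $g=r^{0.99}$, as in [1], with $r=h^\beta$ and $M\ge N$. The critical value of $\beta$ for convergence of $(P_r)$ is about $2.02$ in one dimension, but it is $100$ in two dimensions. Taking $g=r^{2/3}$ lowers it from $100$ to $3$.

The error bounds of Zamani and Hladík [6] estimate the distance to the solution by the residual. They do not say when a minimizer of (2) has a small residual. Mesh dependence of active set methods for obstacle problems is studied in [7], where the question is the number of iterations. We know of no earlier mesh-dependent threshold for (2).

Our upper bound adapts Caffarelli's measure and nondegeneracy estimates for free boundaries [8, 9]; see [10] for discrete free boundaries. The additional step is to allow an arbitrary set of nodes where complementarity fails, and to control the estimate by their number. The lower bound uses the classical fact that the field of a periodic grid of charges becomes uniform exponentially fast [11].

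Section 2 sets up the problem and Section 3 bounds $G$. Sections 4 and 5 prove the two main theorems. Section 6 discusses the parameters.

## 2 Obstacle problem

We assume throughout that

$$\theta(1)\ge\tfrac12,\qquad 1-\theta(st)\le \frac2s\,(1-\theta(t))\quad\text{for } s,t\ge1. \tag{4}$$

Both $\theta^1$ and $\theta^2$ satisfy this. For $r\le g$ it gives

$$\theta_r(4r)\ge\tfrac34,\qquad 1-\theta_r(t)\le 2\tau g/t\quad\text{for } t\ge g. \tag{5}$$

The grid is $(\mathbb Z/n\mathbb Z)^d$, with $n\ge8$, $h=1/n$ and $N=n^d$. We write $j\sim i$ for neighbouring nodes and set

$$\Delta v_i=\sum_{j\sim i}(v_j-v_i),\qquad H=-h^{-2}\Delta .$$

Given a load $q$ with mean $\bar q>0$, the obstacle problem for the displacement $z$ and the contact force $w$ is

$$z\ge0,\qquad w=q+Hz\ge0,\qquad z^Tw=0.$$

It has a unique solution $(z^*,w^*)$. Indeed, $\frac12z^THz+q^Tz$ is convex and coercive on $z\ge0$, and two minimizers differ by a constant, which must vanish since $\bar q>0$.

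The eigenvalues of $H$ are $4n^2\sum_l\sin^2(\pi\xi_l/n)\ge16|\xi|_2^2$, for integers $-n/2<\xi_l\le n/2$. So $H-I$ is invertible. Following [1, (89)], with the load rescaled by 2, we take

$$A=(H-I)^{-1}(H+I),\qquad b=2(H-I)^{-1}q. \tag{6}$$

The unique solution of (1) is then $x^*=w^*-z^*$. We always suppose that $M\ge\max(\|x^*\|_\infty,g)$.

Fix $L\ge2$ and put $a=1/L$. A load is *admissible* if, for all $i$ and $j\sim i$,

$$|q_i|\le L,\qquad |q_i-q_j|\le Lh,\qquad \bar q\ge a,\qquad \max(q_i,z_i^*)\ge a. \tag{7}$$

The last condition is the usual nondegeneracy assumption: the load is positive where the displacement is small. It may be negative elsewhere, so free boundaries are allowed.

All constants $c,C,\dots$ are positive and depend only on $d$ and $L$. In Sections 2 to 5 the load is admissible and

$$0<r\le g\le c_0h^2, \tag{8}$$

where $c_0\le1$ is a sufficiently small constant. Proposition 6.1 shows that $(P_r)$ needs a restriction of this order.

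We begin with two bounds that are uniform in the mesh.

**Lemma 2.1.** *We have $\|A\|_\infty\le C$. There is a function $\psi$ with $q-\Delta\psi=\bar qe$ and $n^2\le\psi_i\le Cn^2$.*

*Proof.* Let $\Pi$ be the orthogonal projection on the constants. Since $e^{-tH}$ is stochastic, $\|e^{-tH}-\Pi\|_\infty\le2$. For $t\ge1$, the Fourier expansion bounds this norm by $\sum_{\xi\ne0}e^{-16t|\xi|_2^2}\le Ce^{-16t}$. Hence

$$(H-I)^{-1}=-\Pi+\int_0^\infty e^t(e^{-tH}-\Pi)\,dt,\qquad H^\dagger=\int_0^\infty(e^{-tH}-\Pi)\,dt$$

have bounded norms. Now $A=I+2(H-I)^{-1}$, and we take for $\psi$ the function $n^2H^\dagger(\bar qe-q)$ plus a suitable constant. $\square$

Consider any feasible point of $(P_r)$. Write $w=x^+$ and $z=x^-$, and let $2\eta=A(w-z)-(w+z)-b$ be the residual. Multiplying by $H-I$ gives $w+\eta=q+H(z+\eta)$. With $u=(z+\eta)/h^2$, Lemma 2.1 yields a constant $\gamma$ such that

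$$q-\Delta u=w+\eta,\qquad |\eta_i|\le\gamma g. \tag{9}$$

We call a node $i$

- *violated* if $\min(z_i,w_i)>4r$;
- *detached* if $w_i\le a/8$;
- *small* if $z_i+w_i\le a/8$.

Let $K$ be the number of violated nodes and $W$ the number of detached nodes. By (5), each violated node contributes at least $1/2$ to $\Phi$, so

$$K\le2\Phi. \tag{10}$$

Put $\sigma=(\gamma+4)g/h^2$. We take $c_0$ so small that $9d\sigma\le a/8$. Then

$$\begin{aligned}&u_i\ge-\sigma\ \text{ and }\ q_i-\Delta u_i\ge-\sigma h^2&&\text{at every node},\\ &u_i\le\sigma\ \text{ or }\ q_i-\Delta u_i\le\sigma h^2&&\text{at every node that is not violated.}\end{aligned} \tag{11}$$

A function $v$ is a *supersolution* if $\min(v,q-\Delta v)\ge0$ and a *subsolution* if $\min(v,q-\Delta v)\le0$. A subsolution $v'$ lies below a supersolution $v$. To see this, suppose that $v'-v$ has a positive maximum. At a maximum point $v'>0$, so $\Delta v'\ge q\ge\Delta v$, and all neighbours are maximum points too. Hence $\Delta v'\ge q$ everywhere, which contradicts $\bar q>0$.

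The same argument works in a cube $B$, provided that $v'\le v$ on the set $\partial B$ of its outer neighbours. We say that $v$ *solves the obstacle problem in $B$* if $v\ge0$ on $B\cup\partial B$ and $\min(v,q-\Delta v)=0$ on $B$. In that case, on $B$,

$$\Delta v=q\ \text{ where } v>0,\qquad 0\le\Delta v\le q\ \text{ where } v=0. \tag{12}$$

The next lemma compares a feasible point with exact solutions.

**Lemma 2.2.** *Every feasible point of $(P_r)$ has the following properties.*

*a) At each small node, $q_i\ge a$.*

*b) If $K=0$, then $\|z-z^*\|_\infty\le Cg$ and $\|x-x^*\|_\infty\le Cg/h^2$.*

*c) Let $B$ be a cube of side at most $n/2$ without violated nodes. There is a solution $v$ of the obstacle problem in $B$ such that, on $B$,*

$$|v-h^{-2}z|\le \frac a{24d},\qquad |q-\Delta v-w|\le \frac a8 .$$

*Proof.* Put $u^*=z^*/h^2$ and $\delta=L\sigma h^2<1$. By (11) and Lemma 2.1, $(u+\delta\psi)/(1+\delta)$ is a supersolution. Thus $u^*\le u+\delta\psi\le u+C\sigma$, and so $z_i^*\le z_i+Cg$. At a small node this gives $z_i^*<a$ if $c_0$ is small. Then a) follows from (7).

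If $K=0$, then $(u-\delta\psi)/(1-\delta)$ is a subsolution, so also $u\le u^*+C\sigma$. Since $z-z^*=h^2(u-u^*)-\eta$ and $w-w^*=-\Delta(u-u^*)-\eta$, we obtain b).

For c), fix $p\in B$ and put $\rho_i=\sigma\big(2-h^2(i_1-p_1)^2/2\big)$. Then $\sigma\le\rho\le2\sigma$ on $B\cup\partial B$, and $\Delta\rho=-\sigma h^2$ on $B$. By (11), $u+\rho$ is a supersolution and $u-\rho$ is a subsolution in $B$.

Let $v$ be the solution with boundary values $u+\rho$, which exists because the Dirichlet matrix of $-\Delta$ is positive definite. By comparison, $|v-u|\le2\sigma$. The two quantities in c) are therefore at most $3\sigma$ and $9d\sigma$. $\square$

## 3 Compensation estimate

Only the small nodes contribute much to $G$. We show that they can be counted as if they lay near a surface. Let $B_R(p)=\{i:|i-p|_\infty\le R\}$.

We use two standard facts about a function $f$ that is discrete harmonic in a cube of radius $R$ [12, Section 6.3].

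- *Difference estimate:* the first differences of $f$ at the centre are at most $C\max|f|/R$. By iteration, those of order $s\le3$ are at most $C\max|f|/R^s$.
- *Harnack inequality:* if $f\ge0$, its maximum on the concentric cube of radius $3R/4$ is at most $C$ times its minimum there.

**Lemma 3.1.** *Let $R\ge1$ be an integer, and let $v$ solve the obstacle problem in $B_{2R}(p)$. Then for $i\in B_R(p)$ and $j\sim i$,*

$$|v_j-v_i|\le C\Big(R+R^{-1}\min_{B_R(p)}v\Big).$$

*Proof.* Call the minimum $\mu$. By (12), $|\Delta v|\le L$. For $R<8$ it suffices to apply $v_j\le2dv_i+L$ along paths.

Let $R\ge8$. On a cube of radius $R'$, the maximum principle shows that $v$ differs by at most $CR'^2$ from the harmonic function with the same boundary values. The Harnack inequality then gives $v\le C(\mu+R^2)$ on $B_{3R/2}(p)$.

Consider these harmonic replacements on the cubes $B_{2^l}(i)$ with $1\le 2^l\le R/4$. The first is within $C$ of $v$. Two consecutive ones differ by at most $C4^l$, so their first differences at $i$ differ by at most $C2^l$. The last has first differences at most $C(\mu+R^2)/R$ at $i$. Summing gives the claim. $\square$

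The following lemma is a discrete form of the estimates in [8, 9]. Put $\kappa=1/(64dL^2)$.

**Lemma 3.2.** *Let $R$ be an integer with $1\le R\le\kappa n$, and let $v$ solve the obstacle problem in $B_{8R}(p)$.*

*a) For $s\ge1$, the set $E=\{i\in B_R(p): v_i\le2s^2,\ \Delta v_i\ge a/2\}$ has at most $CsR^{d-1}$ elements.*

*b) If $q_p\ge a$ and $\Delta v_p>0$, then $v\ge aR^2/(8d)$ at some node of $B_{2R}(p)$, and $v>0$ at $cR^d$ or more nodes of $B_{4R}(p)$.*

*Proof.* a) We may suppose that $s<R$ and $E\neq\emptyset$. By Lemma 3.1 with radius $4R$, the first differences of $v$ on $B_{4R}(p)$ are at most $CR$. By the same lemma with radius $\lceil s\rceil$, those at a node of $E$ are at most $C_1s$.

Let $\Psi$ be the convex $C^1$ function that equals $y^2/2$ for $|y|\le C_1s$ and is affine on both remaining half-lines. Then $|\Psi'|\le C_1s$ and $0\le\Psi(y)\le C_1s|y|$. Write $D_lv_i=v_{i+e_l}-v_i$ and put

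$$F=\sum_{l=1}^d\Psi(D_lv).$$

Thus $0\le F\le CsR$ on $B_{4R}(p)$.

Fix $l$, and let $f=D_lv$ and $\lambda=q-\Delta v$. Complementarity gives

$$f_i\,D_l\lambda_i=-v_{i+e_l}\lambda_i-v_i\lambda_{i+e_l}\le0.$$

Since $\Delta f=D_lq-D_l\lambda$ and $\Psi'(f_i)$ has the sign of $f_i$, we get $\Psi'(f_i)\Delta f_i\ge-Csh$. Moreover,

$$\Delta\Psi(f)_i=\Psi'(f_i)\Delta f_i+\sum_{j\sim i}\big[\Psi(f_j)-\Psi(f_i)-\Psi'(f_i)(f_j-f_i)\big],$$

and every bracket is nonnegative.

If $i\in E$, the bracket for $j=i-e_l$ equals $\frac12(v_{i+e_l}-2v_i+v_{i-e_l})^2$. By the Cauchy–Schwarz inequality, the sum of these terms over $l$ is at least $(\Delta v_i)^2/(2d)$. Hence

$$\Delta F\ge \frac{a^2}{8d}\,\mathbf 1_E-Csh\qquad\text{on } B_{2R}(p).$$

Take a cutoff $0\le\chi\le1$, equal to 1 on $B_R(p)$ and supported in $B_{2R}(p)$, with $|\Delta\chi|\le C/R^2$. Summation by parts gives

$$\frac{a^2}{8d}|E|\le\sum_iF_i\,\Delta\chi_i+CshR^d\le CsR^{d-1}.$$

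b) By (7) and the choice of $\kappa$, we have $q\ge a/2$ on $B_{8R}(p)$. Some neighbour $p'$ of $p$ has $v_{p'}>0$. Let $p''$ maximize $v_i-\frac a{8d}|i-p'|_2^2$ over $B_R(p')$. The maximum is positive, so $v_{p''}>0$. The function therefore has Laplacian $q_{p''}-a/4>0$ at $p''$. This forces $|p''-p'|_\infty=R$, and so $v_{p''}\ge aR^2/(8d)$.

By Lemma 3.1, the first differences on $B_{4R}(p)$ are now at most $Cv_{p''}/R$. Thus $v>0$ within distance $cR$ of $p''$. $\square$

We now combine these local estimates.

**Proposition 3.3.** *Every feasible point of $(P_r)$ satisfies*

$$G\le C\tau\Big((K+1)^{1/d}\,W^{1-1/d}+Ng\Big), \tag{13}$$

*with $W^0=1$. In particular, $G\le C\Gamma(K+1)^{1/d}$.*

*Proof.* Put $P=(K+1)^{1/d}W^{1-1/d}$. For $s\ge1$, let $E_s$ be the set of small nodes with $z_i+w_i\le s^2h^2$. We claim that

$$|E_s|\le CsP. \tag{14}$$

Small nodes are detached, so this is clear if $\kappa n<1$, when $N$ is bounded. Suppose that $\kappa n\ge1$. In a cube as in Lemma 2.2 c), parts a) and c) of that lemma show that every small node has $\Delta v\ge a/2$. They also show that every node of $E_s$ has $v\le2s^2$, and that every node with $v>0$ is detached.

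a) Let $d\ge2$. The small nodes within distance 8 of a violated node number at most $\min(17^dK,W)\le CP$. To every other small node $p$, assign the largest $R\in\{1,2,4,\dots\}$ such that $R\le\kappa n$ and $B_{8R}(p)$ has no violated node.

Among the nodes assigned $R$, choose a maximal set $X_R$ with mutual distances greater than $R$. The cubes $B_R(p)$, $p\in X_R$, cover all nodes assigned $R$. If $2R\le\kappa n$, each $p\in X_R$ is within distance $16R$ of a violated node, so $|X_R|\le CK$. If $2R>\kappa n$, then $|X_R|\le C$.

The cubes $B_{4R}(p)$, $p\in X_R$, have bounded overlap. By Lemma 3.2 b), each contains $cR^d$ detached nodes. Hence also $|X_R|\le CW/R^d$. Lemma 3.2 a) now gives

$$|E_s|\le CP+Cs\sum_R\min\big((K+1)R^{d-1},\,W/R\big).$$

Splitting the sum at $R=(W/(K+1))^{1/d}$ leaves two geometric series, each at most $CP$.

b) Let $d=1$. Cut the nodes that are not violated into at most $C(K+1)$ intervals, each with at most $\kappa n$ nodes. On an interval containing a small node we have $q\ge a/2$, so $v$ is convex by (12).

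Suppose that $k$ nodes of $E_s$ lie in this interval strictly to the right of a minimum point of $v$. The forward difference at the $l$-th is at least $la/2$. At the last one we get $ak(k-1)/4\le v\le2s^2$, so $k\le Cs$. The same holds on the left. Adding the $K$ violated nodes proves (14).

It remains to sum. By (5), $G\le2\tau\sum_i g/(z_i+w_i)$. The nodes that are not small contribute at most $8LNg$ to this sum. Since $g\le h^2$ and $z_i+w_i\ge g$, the small nodes contribute at most

$$|E_1|+\sum_{l\ge1}4^{1-l}|E_{2^l}|\le CP.$$

This proves (13). The last assertion follows from $W\le N$ and $Ng\le N^{1-1/d}$. $\square$

## 4 Error estimate

We can now replace $N$ by $N^{1-1/d}$ in the analysis of [1].

**Theorem 4.1.** *Assume (4), (7) and (8). Let $(x^+,x^-)$ be a minimizer of $(P_r)$, or a minimizer of $(P_r^0)$ with $g\le\min_i|x_i^*|$.*

*a) If $\Gamma\le c$, then $\Phi\le C\Gamma$, no node is violated, and*

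$$\|x^--z^*\|_\infty\le Cg,\qquad \|x-x^*\|_\infty\le Cg/h^2. \tag{15}$$

*b) If $d\ge2$, then $K/2\le\Phi\le C\big(\Gamma+\Gamma^{d/(d-1)}\big)$ for every value of $\Gamma$.*

*Proof.* In $x^*$, replace each component of modulus less than $g$ by the nearer of $\pm g$. No component moves by more than $g$, so the positive and negative parts of the new vector are feasible for $(P_r)$. For $(P_r^0)$, the point $(w^*,z^*)$ is feasible by assumption. These points are complementary, so the optimal value is at most 0 in both cases.

By (10) and Proposition 3.3,

$$\Phi\le G\le C\Gamma(2\Phi+1)^{1/d}.$$

Considering $\Phi\le1$ and $\Phi>1$ separately gives b). For any $d$, the right side is at most $C\Gamma(2\Phi+1)$. If $\Gamma$ is small, this gives $\Phi\le C\Gamma<1/2$. Then $K=0$, and Lemma 2.2 b) yields (15). $\square$

For $d=1$ we have $\Gamma=\tau$, so the condition on $\tau$ does not involve the mesh.

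## 5 Lower bound

Let $d\ge2$. We concentrate the whole contact force on a few nodes of a hyperplane. Far from it, the displacement is almost exactly a parabola in one variable, and can be brought down to $g$ on an entire parallel hyperplane.

Let $m$ and $k$ be powers of two, and put $\ell=mk$. Write the nodes of $(\mathbb Z/\ell\mathbb Z)^d$ as $(j,i')$ with $-\ell/2<j\le\ell/2$. The set

$$S=\{(\ell/2,i'): i'\in k\mathbb Z^{d-1}\}$$

has $m^{d-1}$ elements.

**Lemma 5.1.** *If $m$ exceeds a sufficiently large constant, there are functions $U$, $\tilde U$ and $\tilde q$ on $(\mathbb Z/\ell\mathbb Z)^d$ such that*

$$1-\Delta U=\tilde q-\Delta\tilde U=mk^d\,\mathbf 1_S,\qquad U,\tilde U\le \ell^2/8+\ell k^d .$$

*With $\varepsilon=Ce^{-m/4}$, they also satisfy:*

*a) $U\ge-\varepsilon\ell^2$ everywhere, and $U\le\varepsilon\ell^2$ on $\{j=0\}$;*

*b) $\tilde U\ge0$ everywhere, and $\tilde U=0$ on $\{j=0\}$;*

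*c) $\tilde q$ has mean 1, $|\tilde q-1|\le\varepsilon$, and the first differences of $\tilde q$ are at most $\varepsilon/\ell$ in modulus.*

*Proof.* Let $\xi\in\mathbb Z^{d-1}$ range over $-k/2<\xi_l\le k/2$. For $\xi\ne0$, define $\nu_\xi>0$ by $\sinh^2(\nu_\xi/2)=\sum_l\sin^2(\pi\xi_l/k)$. Put $U=j^2/2+V$, where

$$V(j,i')=\sum_{\xi\ne0}\frac{\ell\cosh(\nu_\xi j)}{2\sinh\nu_\xi\,\sinh(\nu_\xi\ell/2)}\cos\frac{2\pi\xi\cdot i'}k .$$

Each term is harmonic for $j\ne\ell/2$ and has Laplacian $-\ell\cos(2\pi\xi\cdot i'/k)$ at $j=\ell/2$. Also $\Delta(j^2/2)=1-\ell\,\mathbf 1_{\{j=\ell/2\}}$. The sum of the cosines over all $\xi$, including 0, is $k^{d-1}$ on $k\mathbb Z^{d-1}$ and zero elsewhere. Hence $1-\Delta U=mk^d\mathbf 1_S$.

For $0\le y\le1/2$ we have $\sin\pi y\ge2y\ge\sinh y$. So $\nu_\xi\ge2|\xi|_\infty/k$, that is, $\nu_\xi\ell\ge2m|\xi|_\infty$. Each term of $V$ therefore has modulus at most $\ell k$, which gives $|V|\le\ell k^d$. For $|j|\le3\ell/8$, each term has modulus at most $\ell^2e^{-m|\xi|_\infty/4}$. Thus

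$$|V|\le C\ell^2e^{-m/4}\qquad\text{for } |j|\le3\ell/8. \tag{16}$$

In the remaining slab, $U-(\ell/2-|j|)^2/2$ is superharmonic. By (16), its values on $|j|=3\ell/8$ are at least $\ell^2/16-C\ell^2e^{-m/4}>0$. So $U>0$ in the slab, and a) follows.

Take a fixed smooth function $0\le\chi\le1$ that equals 1 on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Put

$$\tilde U=U-\chi(j/\ell)V,\qquad \tilde q=1-\Delta\big(\chi(j/\ell)V\big).$$

Then $\tilde U=j^2/2$ for $|j|\le\ell/8$, and $\tilde U=U$ in the slab. In between, $\tilde U\ge\ell^2/128-C\ell^2e^{-m/4}\ge0$. This proves b).

By (16) and the difference estimate, the differences of $\chi(j/\ell)V$ of order $s\le3$ are at most $C\ell^{2-s}e^{-m/4}$. This proves c). $\square$

This construction bounds the optimal value from above. Proposition 3.3 then shows that every point with such a value is far from the solution.

**Theorem 5.2.** *Assume (4) and (8). Let $d\ge2$, let $n$ be a power of two, and let $M\ge N$.*

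*a) If $\Gamma\ge C$, there is an admissible load for which the conclusions below hold with $\Lambda=\log\Gamma$.*

*b) If $\Gamma\ge C\log^{d-1}(1/g)$, they hold for the constant load $q=e$ with $\Lambda=\log(1/g)$.*

*Every minimizer of $(P_r)$ or $(P_r^0)$ satisfies*

$$\#\{i:|x_i-x_i^*|\ge\tfrac12\}\ge \frac{cN}{\Lambda},\qquad K\ge \frac{c\,\Gamma^{d/(d-1)}}{\Lambda^d},\qquad \|x^--z^*\|_\infty\ge\frac{c}{\Lambda^{2/d}\,\Gamma^{2/(d-1)}}. \tag{17}$$

*Proof.* Put $T=\Gamma^{1/(d-1)}$. Let $k$ be the least power of two with $k^{d-1}\tau\ge4$, so that $n/T\le k\le8n/T$. Let $m$ be the least power of two with $m\ge4(d+1)\Lambda$.

By increasing the constant in the hypothesis, we can make $\Gamma$ and $T/m$ as large as we wish. The same is then true of $1/g$ and $m$, because $\Gamma\le n^{d-1}$ and $g\le h^2$. In particular $\ell=mk\le n$. So $\ell$ divides $n$, and we extend the functions of Lemma 5.1 periodically to the grid.

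In case a), take $q=\tilde q$ and $\hat z=g+h^2\tilde U$. Here $\varepsilon\le C\Gamma^{-3}$ and $1/\ell\le Th\le\Gamma h$. So $|q_i-1|\le1/4$, and the first differences of $q$ are at most $h$.

In case b), take $q=e$ and $\hat z=g+\tau g/4+h^2U$. Here $\tau=\Gamma h^{d-1}\ge g^{d-1}$, so $\varepsilon\le Cg^{d+1}\le\tau g/4$.

In both cases $q$ is admissible, $z^*=0$ and $x^*=q\ge\frac34e$. Also $\hat z\ge g$, and $\hat w:=q+H\hat z=mk^d\mathbf 1_S$. The entries of $\hat z$ are at most $1+k^d$. Thus all entries of $\hat z$ and $\hat w$ are at most $mk^d\le N$, and $(\hat w,\hat z)$ is feasible for both problems.

On the hyperplanes $j=0$ we have $\hat z\le(1+\tau/2)g$. Concavity gives $\theta_r(\hat z)\le1-\tau/2$ there. Each node of $S$ contributes at most 1 to $J$, and all other contributions are nonpositive. Every minimizer therefore satisfies

$$J\le(n/\ell)^d\Big(m^{d-1}-\frac{\tau\ell^{d-1}}2\Big)\le-\frac{N\tau}{4\ell}\le-\frac{T^d}{32m}. \tag{18}$$

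Fix a minimizer. By (10), (13) and Young's inequality,

$$\frac{T^d}{32m}\le G-\frac K2\le C\tau^{d/(d-1)}W+\frac12+C\Gamma=CT^d\,\frac WN+\frac12+CT^{d-1}.$$

Since $T/m$ is large, $W\ge cN/m$. A detached node has $x_i\le1/16$, while $x_i^*\ge3/4$. This proves the first bound in (17).

Next, $T^d/(32m)\le G\le CT^{d-1}(K+1)^{1/d}$. Since $T/m$ is large, $K\ge c(T/m)^d$, which is the second bound.

Finally, $1\le K\le CT^d$ by Theorem 4.1 b). Let $R=\lfloor c'(W/K)^{1/d}\rfloor$, with $c'$ so small that $R\le\kappa n$ and $(17R)^dK<W$.

If $R\ge1$, some detached node $p$ has no violated node in $B_{8R}(p)$. Lemmas 2.2 c) and 3.2 b) then give a node with $z\ge aR^2h^2/(12d)$.

If $R=0$, take any detached node. By (9), $\Delta u\ge a/2$ there. By (11), some neighbour has $u\ge a/(4d)-\sigma$, and hence $z\ge ah^2/(8d)$.

In both cases $\|z\|_\infty\ge ch^2(W/K)^{2/d}\ge c\,m^{-2/d}T^{-2}$, which is the third bound. $\square$

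Thus, as $\Gamma$ passes from a small constant to a large one, the worst-case displacement error passes from $O(g)$ to at least a constant. At that point a fixed fraction of all components is wrong. The second bound in (17) also shows that the exponent $d/(d-1)$ in Theorem 4.1 b) is optimal.

## 6 Parameters

We first show that the restrictions on $g$ and $M$ come from the method itself.

**Proposition 6.1** (About the relaxation). *Assume (4). Let $n$ be even, $q=e$, $M\ge2$, $r\le g$ and $h^2\le g\le1/16$. Every minimizer of $(P_r)$ has $|x_i-x_i^*|\ge1/2$ for at least $N/4$ indices.*

*Proof.* Let $y_i=(-1)^{i_1+\dots+i_d}$, so that $Hy=4dn^2y$. The point $z=0$, $w=e+(1-g)y$ has residual $2(1-g)y/(4dn^2-1)$, whose entries have modulus at most $g$. It is feasible and has $J\le-N\tau/2$. So a minimizer has $G\ge N\tau/2$.

By (5), a node with $z_i+w_i>1/2$ contributes at most $\tau/4$ to $G$. Any other node contributes at most $\tau$. Hence at least $N/4$ nodes have $|x_i|\le1/2$, whereas $x^*=e$. $\square$

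**Proposition 6.2** (About the bound $M$). *Suppose that $q\ge ae$ and $M<\infty$. Under the assumptions of Theorem 4.1, the estimates (15) also hold if $\Gamma\le c$ is replaced by $(M^{1-1/d}+Ng)\tau\le c$.*

*Proof.* Put $y=\max(u-\sigma,0)$. Then $|y-u|\le\sigma$, so (9) gives $\Delta y\ge7a/8-w$. Thus $\Delta y\ge a/2$ at detached nodes, and $\Delta y\ge-M$ everywhere.

A node that is neither detached nor violated has $z\le4r$. There $y=0$, and so $\Delta y\ge0$. Since $\sum_i\Delta y_i=0$, we get $W\le2LMK$.

If $K\ge1$, then (10), (13) and $J\le0$ give $K/2\le G\le CK(M^{1-1/d}+Ng)\tau$, which is impossible for small $c$. So $K=0$, and Lemma 2.2 b) applies. $\square$

**Remark 1.** For $d=2$ we have $Ng\le1$. For positive loads, a fixed bound $M$ therefore removes the mesh from the condition on $\tau$. This is a reason to keep that bound in an implementation. Conversely, the proof of Theorem 5.2 only needs $M\ge mk^d$, which holds once $M\ge C\Lambda\tau^{-d/(d-1)}$.

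We finish with the family $g=r^\alpha$ used in [1].

**Corollary 6.3** (About the exponent $\alpha$). *Let $g=r^\alpha$ and $r=h^\beta$, with $0<\alpha<1$ and $\beta>0$. Let $M\ge\max(N,\|x^*\|_\infty)$, and let $n\to\infty$ through powers of two. Put*

$$\beta^*=\max\Big(\frac2\alpha,\frac{d-1}{1-\alpha}\Big)\ \text{ for }\theta^1,\qquad \beta^*=\frac2\alpha\ \text{ for }\theta^2 .$$

*If $\beta>\beta^*$, the minimizers of $(P_r)$ satisfy $\|x-x^*\|_\infty\to0$, uniformly over admissible loads. If $\beta<\beta^*$ and $q=e$, they satisfy $\|x-x^*\|_\infty\ge1/2$ for all large $n$.*

*Proof.* If $\alpha\beta\le2$, apply Proposition 6.1. Otherwise $g/h^2\to0$. For $\theta^2$ we have $\tau=\exp(-h^{-(1-\alpha)\beta})$, so $\Gamma\to0$ and Theorem 4.1 applies.

For $\theta^1$ we have $\tau=r/(r+g)$, so $\Gamma$ is of order $h^{(1-\alpha)\beta-(d-1)}$. Apply Theorem 4.1 if this exponent is positive, and Theorem 5.2 b) if it is negative. $\square$

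**Remark 2.** Remark 5 of [1] recommends taking $\alpha$ close to 1. In the setting of Corollary 6.3, this advice is right for $\theta^2$, and for $\theta^1$ when $d=1$. For $\theta^1$ and $d\ge2$, the exponent $\beta^*$ is smallest at $\alpha=2/(d+1)$, where it equals $d+1$. At $\alpha=0.99$ it equals $100(d-1)$.

## Conclusion and Perspectives

For periodic obstacle problems under (4), (7) and (8), the factor $N$ in the analysis of [1] can be lowered to $CN^{1-1/d}$. For $d\ge2$, dyadic grids and $M\ge N$, no factor of smaller order works for all admissible loads. The reason is that a bounded number of violated nodes can make the components small along a hypersurface, but not throughout a volume.

Some questions remain open. For the constant load, our two thresholds differ by a factor $\log^{d-1}(1/g)$. We have not treated Dirichlet boundary conditions or loads that are merely bounded. Finally, our results concern global minimizers, as do the convergence theorems of [1], and do not describe the stationary points reached by successive linearization.
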